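# MULTI-PARAMETER TOPOLOGICAL SIMPLIFICATION ON SURFACES: LINEAR AND SQUARE-ROOT BOUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-parameter topological losses bring the persistence module of an image close to a prescribed target. What one wants, however, is an image that has exactly the prescribed topology. For one parameter, the simplification theorem for functions on surfaces closes this gap. To our knowledge, no counterpart was known for several parameters.

In this article, we prove one. Let $f$ be a piecewise linear map from a compact surface to $[0,1]^n$ whose persistent homology is $\delta$-interleaved with a target in every degree, and allow all coordinates of $f$ to be perturbed. For $n=2$ and an arbitrary target, a perturbation of size $O(\delta)$ makes the two modules isomorphic on $[0,1]^2$, outside an $O(\delta)$-neighbourhood of the parameters where the target changes. For finitely presented targets with well-separated critical values, they can be made isomorphic everywhere. This costs $O(\delta)$ for $n=2$ if the mesh may be refined, and $O(\sqrt{n\delta})$ for every $n$, even on a fixed mesh. The square-root bound is optimal up to a constant for every $n\ge3$, and for $n=2$ on a fixed pixel grid.

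## 1 INTRODUCTION

Topological Data Analysis treats short-lived features of persistent homology (PH) as noise. For a real function on a surface, a theorem justifies this: all features of persistence at most $2\delta$ can be erased together by changing the function by at most $\delta$ (Bauer et al., 2012). A small topological error therefore certifies that an image is close to one with no such error.

Anonymous (2027) uses multi-parameter PH to prescribe where the features of a generated mask should lie. The mask is paired with a location function, and the loss penalises unwanted summands of the Multi-parameter Module Approximation (MMA) of Loiseaux et al. (2025). That work studies whether the loss can be optimised. We ask what a nearly correct module says about the image.

**Challenges.** The question is a converse to stability on a fixed domain: **if the module of $f$ is close to a target, is $f$ close to a map whose module is the target?** The one-parameter proof cancels persistence pairs one at a time, and with several parameters there is no such pairing. Repairs also interfere with one another. A path carved to reconnect a spurious component can create a spurious component at a lower parameter, whose repair costs more. We show that these cascades can be avoided for two parameters, but not for three.

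**Contributions.** Our results concern maps from a compact surface to $[0,1]^n$ whose PH is $\delta$-interleaved with a target. All coordinates may be perturbed, including a location function.

1. **Two parameters.** If the mesh may be refined, all noise away from the parameters where the target changes can be removed at cost $64\delta$, for any target (Theorem 1). A finitely presented target with $k$ critical values per axis is realised, up to moving those values, at cost $128k\delta$. If they are well separated, it is realised exactly at cost $128\delta$ (Theorem 2).
2. **Any number of parameters.** For finitely presented targets, the corresponding costs are $128\sqrt{nk\delta}$ and $128\sqrt{n\delta}$, even on a fixed mesh (Theorem 3). No constant depends on the genus or on the resolution.
3. **Lower bounds.** The rate $\sqrt{n\delta}$ is optimal for every $n\ge3$, and $\sqrt\delta$ is optimal for $n=2$ on pixel grids (Theorem 5). The factor $k$ in Theorem 2 is necessary, and Theorem 1 has no analogue for three parameters (Propositions 6 and 7).

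**Related work.** Earlier results fall into three groups.

(a) *Simplification of real functions.* The problem on surfaces was studied by Edelsbrunner et al. (2006) and Attali et al. (2009), and solved optimally by Bauer et al. (2012). Our two elementary moves, carving a path and filling a hole, come from this literature and from Soille (2004). Attali et al. (2015) study the related problem of realising a single persistent homology group by an intermediate complex.

(b) *Simplification of multi-parameter descriptors.* Scolamiero et al. (2017), Vipond (2020) and Bjerkevik (2023) remove noise from modules, and Chattopadhyay et al. (2016) simplify Reeb spaces. These works do not realise a simplified module by a nearby function.

(c) *Inverse problems.* Lesnick (2015) lifts interleavings to functions on a space built for the purpose, whereas our domain and function are given. Harrington et al. (2026) describe the fibers of multi-parameter PH on a fixed complex. We bound the distance to a fiber.

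## 2 BACKGROUND

Throughout, $X$ is a compact surface, possibly with boundary, and homology is taken over a fixed field $\Bbbk$. We order $\mathbb R^n$ coordinatewise, and write $y+t$ for $y+(t,\dots,t)$.

**Filtrations.** We consider two kinds of input. The first is a piecewise linear (PL) map $f\colon X\to\mathbb R^n$. The second is an element of $\mathrm{Fil}_n(\mathcal K)$, that is, a monotone map on the cells of a fixed simplicial or cubical decomposition $\mathcal K$ of $X$. Such a filtration is *lower-star* if its value on each cell is the coordinatewise maximum over the vertices, as for images. In both cases we write $S(y)=\{f\le y\}$ and $\mathbb M(f)_y=H_*(S(y))$, where the homology is graded by degree.

**Targets.** A *target* $\mathbb T$ consists of an $n$-parameter persistence module in each degree $0,1,2$. A *$\delta$-interleaving* is a pair of natural, degree-preserving families of maps $\mathbb M(f)_y\to\mathbb T_{y+\delta}$ and $\mathbb T_y\to\mathbb M(f)_{y+\delta}$ whose composites are transition maps. We always take $\delta>0$, and $d_I$ denotes the interleaving distance. We say that $\mathbb T$ is *constant* on a box if all its transition maps within the box are isomorphisms.

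The simplest target is $\mathbb U$. It equals $\Bbbk$ in degree $0$ for $y\ge0$, with identity maps, and is zero otherwise. It prescribes one component and no hole.

**Finite targets.** A target is *finite with $k$ critical values* if it has a finite presentation whose grades lie in $V_1\times\dots\times V_n$, where $V_i\subset[0,1]$ and $1\le|V_i|\le k$. It is *$\varepsilon$-separated* if distinct points of each $V_i$ are more than $\varepsilon$ apart.

An *$\varepsilon$-coarsening* of $\mathbb T$ keeps the presentation matrix and moves the grades by nondecreasing maps $\phi_i\colon V_i\to\mathbb R$ with $|\phi_i(v)-v|\le\varepsilon$. In particular, it needs no additional generators or relations. Similar operations appear in Vipond (2020) and Harrington et al. (2026).

## 3 SIMPLIFICATION THEOREMS

In none of the statements below is $\mathbb T$ assumed to come from a function on $X$. The proofs are in Appendix A.

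### 3.1 TWO PARAMETERS

**Theorem 1.** *Let $f\colon X\to[0,1]^2$ be PL, and let $\mathbb T$ be any target that is $\delta$-interleaved with $\mathbb M(f)$. Set*
$$\Omega=\{y\in[0,1]^2 : \mathbb T\text{ is constant on }[y-64\delta,\,y+64\delta]\}.$$
*There is a PL map $f'\colon X\to\mathbb R^2$ with $\|f-f'\|_\infty\le64\delta$ and $\mathbb M(f')|_\Omega\cong\mathbb T|_\Omega$.*

The isomorphism is one of modules over the poset $\Omega$, so it respects the transition maps between different regions of $\Omega$. The target may change along curves, as the modules of smooth maps do. For finite targets, the exceptional neighbourhood can be removed.

**Theorem 2.** *Let $f\colon X\to[0,1]^2$ be PL, and let $\mathbb T$ be a finite target with $k$ critical values that is $\delta$-interleaved with $\mathbb M(f)$. Set $\varepsilon_k=128k\delta$.*

1. *There is a PL map $f'$ with $\|f-f'\|_\infty\le\varepsilon_k$ such that $\mathbb M(f')$ is an $\varepsilon_k$-coarsening of $\mathbb T$.*
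2. *If $\mathbb T$ is $\varepsilon_1$-separated, there is a PL map $f'$ with $\|f-f'\|_\infty\le\varepsilon_1$ and $\mathbb M(f')\cong\mathbb T$.*

Stability states that $d_I(\mathbb M(f),\mathbb M(f'))\le\|f-f'\|_\infty$ (Lesnick, 2015). So for every finite two-parameter target, and every PL map $f$ to $[0,1]^2$ whose module is close enough to it,
$$d_I(\mathbb M(f),\mathbb T)\ \le\ \inf\{\|f-f'\|_\infty:\mathbb M(f')\cong\mathbb T\}\ \le\ 128\,d_I(\mathbb M(f),\mathbb T).$$

### 3.2 ANY NUMBER OF PARAMETERS, AND FIXED MESHES

**Theorem 3.** *Let $f$ be a PL map or an element of $\mathrm{Fil}_n(\mathcal K)$, with values in $[0,1]^n$. Let $\mathbb T$ be a finite target with $k$ critical values that is $\delta$-interleaved with $\mathbb M(f)$, where $nk\delta\le1$. Then both conclusions of Theorem 2 hold with*
$$\varepsilon_k=128\sqrt{nk\delta}$$
*and with $f'$ of the same kind as $f$. In particular, $\mathcal K$ is not subdivided. If $f$ is lower-star, then $f'$ can be taken lower-star.*

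### 3.3 FROM AN AREA LOSS TO EXACT TOPOLOGY

Let $n=2$, let $\beta_q(y)$ be the Betti numbers of $S(y)$, and set
$$E(f)=\int_{[0,2]^2}\big(|\beta_0-1|+\beta_1+\beta_2\big)\,dy .$$
Take a direct sum of interval modules with the same Betti numbers, and crop its summands to $[0,2]^2$. Let $A$ be the area of its largest degree-zero summand, and $A'$ the total area of the others. Then $E(f)\le 4-A+A'$. Up to the additive constant, this bound is the filled-object loss of Anonymous (2027), taken with unit weights, exact areas and a larger cropping box.

**Corollary 4.** *Let $f$ take values in $[0,1]^2$, with $E(f)<\alpha\le1$. If $f$ is PL, it is within $128\,\alpha^{1/2}$ of a PL map whose module is $\mathbb U$. If $f\in\mathrm{Fil}_2(\mathcal K)$ and $\alpha\le1/4$, it is within $128\sqrt2\,\alpha^{1/4}$ of a filtration of $\mathcal K$ whose module is $\mathbb U$.*

## 4 LOWER BOUNDS

Call $f'$ *connected* if its nonempty sublevel sets are path-connected. This holds whenever the degree-zero part of $\mathbb M(f')$ is a coarsening of $\mathbb U$. The proofs for this section are in Appendix B.

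**Theorem 5.**

1. *Let $n\ge3$ and $\delta\le1/(8n)$. There is a PL map $f$ from a rectangle to $[0,1]^n$, with $\mathbb M(f)$ $\delta$-interleaved with $\mathbb U$, such that every connected $f'$ has $\|f-f'\|_\infty>\sqrt{n\delta}/8$.*
2. *Let $\delta\le1/2$. There is a rectangular pixel grid $\mathcal K$ and a lower-star $f\in\mathrm{Fil}_2(\mathcal K)$ with values in $[0,1]^2$, with $\mathbb M(f)$ $\delta$-interleaved with $\mathbb U$, such that every connected $f'\in\mathrm{Fil}_2(\mathcal K)$ has $\|f-f'\|_\infty>\sqrt\delta/3$.*

Both examples work like a ratchet. A path along which no coordinate increases is pushed sideways by each oscillation of the level sets, and it can never move back.

**Proposition 6.** *Let $K\ge1$ be an integer and $\delta\le1/(2K^2)$. There is a PL map $f$ from a planar surface to $[0,1]^2$ such that every connected $f'$ has $\|f-f'\|_\infty\ge K\delta$, although $\mathbb M(f)$ is $\delta$-interleaved with a finite target that has $K+1$ critical values and equals $\mathbb U$ in degree zero.*

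**Proposition 7.** *Let $\delta\le1/20$. There are a PL map $f$ from a disc to $[0,1]^3$, a target $\mathbb T$ that is $\delta$-interleaved with $\mathbb M(f)$, and two points of $[0,1]^3$ with the following properties. The target is constant on the cubes of radius $1/5$ around both points. Yet every $f'$ with $\mathbb M(f')_y\cong\mathbb T_y$ at both points has $\|f-f'\|_\infty\ge1/4$.*

## 5 CONCLUSIONS

On surfaces, a multi-parameter module that is close to a finite, well-separated target can be made equal to it by a small change of the function. The optimal cost is of order $\delta$ for two parameters with refinement, $\sqrt\delta$ for two parameters on a fixed grid, and $\sqrt{n\delta}$ for $n\ge3$.

We have not shown that the factor $\sqrt k$ in Theorem 3 is necessary, and the constants are not optimised. The results do not cover perturbations that keep one coordinate fixed. They also do not cover higher-dimensional domains, where the theorem of Bauer et al. (2012) already fails for one parameter.

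## A PROOFS OF SECTION 3

We construct the sublevel sets of the coordinates of $f'$ at finitely many thresholds. Section A.2 shows that it is enough to get the connected components right. Sections A.3 and A.4 do this for general $n$ and for $n=2$, respectively.

### A.1 SET-UP

Rescale so that $2\delta=1$. Then $f$ takes values in $[0,\Lambda]^n$, where $\Lambda$ is the original value of $1/(2\delta)$. If $f$ is PL, choose a triangulation $\mathcal K$ on which $f$ is simplexwise linear and all sets $\{f_i\le t\}$ and $\{f_i\ge t\}$ with $t\in\mathbb Z$ are subcomplexes.

The next lemma is the usual argument of homology inference (Cohen-Steiner et al., 2007).

**Lemma 8.** *Let $y\le y'$, and suppose that $\mathbb T_{y+1/2}\to\mathbb T_{y'+1/2}$ is an isomorphism.*

- **(S)** *Every cycle of $S(y')$ is homologous in $S(y'+1)$ to a cycle of $S(y+1)$. In particular, every point of $S(y')$ is joined in $S(y'+1)$ to $S(y+1)$.*
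- **(K)** *A cycle of $S(y)$ that bounds in $S(y')$ bounds in $S(y+1)$.*

*Proof.* For (S), send the class to $\mathbb T_{y'+1/2}$, lift it to $\mathbb T_{y+1/2}$, and send the lift to $\mathbb M(f)_{y+1}$. For (K), the image of the class in $\mathbb T_{y+1/2}$ vanishes, and the transition map to $\mathbb M(f)_{y+1}$ factors through that space. ∎

Fix an integer $\theta\ge2$, and let $w=\theta+10$. For each $i$, fix *thresholds* $0\le a_{i,1}<\dots<a_{i,m_i}$. They are multiples of $w$, and the last one is the only one that is at least $\Lambda$. Put $a_{i,0}=-w$. For $x\in\Gamma=\prod_i\{1,\dots,m_i\}$, write
$$a(x)=(a_{i,x_i})_i,\qquad S_x^t=S(a(x)+t).$$
Call $x$ *regular* if $\mathbb T$ is constant on $[a(x)-2,\ a(x)+\theta+7]$. Let $\Gamma^\circ$ be the set of those $x$ for which every point of $(x+\{0,1\}^n)\cap\Gamma$ is regular.

**Definition 9.** A *$t$-system* is a family of subcomplexes $Y^i_j$ with
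$$\{f_i\le a_{i,j}+2\}\subseteq Y^i_j\subseteq\{f_i\le a_{i,j}+t\}.$$
Put $Y_x=\bigcap_iY^i_{x_i}$. The system is *anchored at $x$* if every component of $Y_x$ meets $S_x^1$.

For $t\le\theta+1$, we have $Y^i_j\subseteq Y^i_{j+1}$, $Y^i_{m_i}=X$, and $S_x^2\subseteq Y_x\subseteq S_x^t$.

### A.2 FROM COMPONENTS TO ALL DEGREES

**Proposition 10.** *If some $\theta$-system is anchored at every regular point, then there is a $(\theta+1)$-system with isomorphisms $H_*(Y_x)\cong\mathbb T_{a(x)}$, natural in $x\in\Gamma^\circ$.*

*Proof.* We first record an observation.

**(I)** *If a $(\theta+1)$-system is anchored at a regular $x$, then $H_0(Y_x)\to H_0(S_x^{\theta+2})$ is injective.*

Indeed, any two components of $Y_x$ contain points of $S^1_x$. If these points are joined in $S_x^{\theta+2}$, then by (K) they are joined in $S_x^2\subseteq Y_x$.

*Pockets.* Call a component $P$ of $X\setminus Y^i_j$ a *pocket* if there are a regular $x$ with $x_i=j$ and a nonzero 2-chain $\sigma$ such that the cells of $\sigma$ lie in $P\cap S_x^{\theta+2}$ and $\partial\sigma$ lies in $Y^i_j$.

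Such a $\sigma$ involves every 2-cell of $P$. Indeed, each edge in $P$ has at most two cofaces and has coefficient zero in $\partial\sigma$, and $P$ stays connected when its vertices are removed.

We claim that $P\subseteq\{f_i\le a_{i,j}+\theta+1\}$. Let $y$ equal $a(x)+\theta+2$, except that $y_i=a_{i,j}+\theta$. Then $\partial\sigma$ lies in $S(y)$, so (K) gives a 2-chain $\sigma'$ in $S(y+1)$ with $\partial\sigma'=\partial\sigma$. The 2-cycle $\sigma-\sigma'$ lies in $S_x^{\theta+3}$. By (S) it is homologous to a cycle of $S_x^1$. There are no 3-cells, so it equals that cycle. Hence $\sigma$ lies in $S(y+1)$, which proves the claim.

*Filling.* For $i=1,\dots,n$ in turn, add to each $Y^i_j$ all its pockets. By the claim, every stage is a $(\theta+1)$-system. We show by induction that after step $i$ the system is anchored at each $x$ for which all points of $\Gamma$ in $x+\{0,1\}^i\times\{0\}^{n-i}$ are regular.

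If $x_i=m_i$, then step $i$ does not change $Y_x$. Otherwise, before step $i$ the system is anchored at both $x$ and $x+e_i$. Let $q$ be a point added to $Y_x$ in this step. It lies in a pocket $P$ of $Y^i_{x_i}$ and in $B=\bigcap_{i'\ne i}Y^{i'}_{x_{i'}}$.

Since $q\in S_x^{\theta+1}$, (S) joins $q$ in $S_x^{\theta+2}$ to some $q'\in S_x^1$. Both points belong to the old $Y_{x+e_i}$. By (I) at $x+e_i$, they are joined by a path in that set, and hence in $B$. This path leaves $P$, because $q'\notin P$. Its first point outside $P$ lies in the old $Y^i_{x_i}$, and therefore in the old $Y_x$. So $q$ is joined in the new $Y_x$ to the old $Y_x$, and anchoring is preserved.

*Injectivity.* Let $x\in\Gamma^\circ$, and let $Y_x$ now denote the final set. Let $\sigma$ be a 2-chain of $S_x^{\theta+2}$ with boundary in $Y_x$. Suppose that $\sigma$ has a cell outside the final $Y^i_{x_i}$. That cell lies in a component $P$ that was not filled. The part of $\sigma$ in $P$ has its boundary in the original $Y^i_{x_i}$, so $P$ is a pocket, which is a contradiction.

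Thus $\sigma$ lies in $Y_x$, and $H_1(Y_x)\to H_1(S_x^{\theta+2})$ is injective. The same map is injective in degree $0$ by (I), and in degree $2$ because there are no 3-cells.

*The isomorphism.* Consider the natural map
$$\psi_x\colon H_*(Y_x)\to H_*(S_x^{\theta+1})\to\mathbb T_{a(x)+\theta+3/2}\cong\mathbb T_{a(x)}.$$
The injective map $H_*(Y_x)\to H_*(S_x^{\theta+2})$ factors through $\psi_x$, so $\psi_x$ is injective. The composite
$$\mathbb T_{a(x)+1/2}\to H_*(S_x^1)\to H_*(Y_x)\to\mathbb T_{a(x)+\theta+3/2}$$
is a transition map, hence an isomorphism. So $\psi_x$ is also surjective. ∎

### A.3 ANCHORING FOR ANY NUMBER OF PARAMETERS

The idea is to allow one more unit of slack for each step down in $\Gamma$.

**Proposition 11.** *If every point of $\Gamma$ is regular and $\theta\ge3+\sum_i(m_i-1)$, then some $\theta$-system is anchored everywhere.*

*Proof.* Let $d(z)=\sum_i(m_i-z_i)$. Let $C_z$ be the union of the components of $S_z^{3+d(z)}$ that meet $S_z^1$. By (S), $C_z\supseteq S_z^{2+d(z)}$.

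We claim that $C_z\cap C_{z'}\subseteq C_{z\wedge z'}$, where $\wedge$ is the coordinatewise minimum. This is clear if $z$ and $z'$ are comparable. Otherwise $d(z\wedge z')\ge1+\max\{d(z),d(z')\}$, and therefore
$$C_z\cap C_{z'}\subseteq S_{z\wedge z'}^{3+\max\{d(z),d(z')\}}\subseteq S_{z\wedge z'}^{2+d(z\wedge z')}\subseteq C_{z\wedge z'}.$$

Set $Y^i_j=\bigcup_{z_i\le j}C_z$. This is a $\theta$-system. For the lower inclusion, take $z_i=j$ and all other coordinates maximal.

Let $p\in Y_x$. For each $i$, the point $p$ lies in some $C_{z}$ with $z_i\le x_i$. Taking the minimum of these $n$ indices gives $z\le x$ with $p\in C_z$. Finally $C_z\subseteq Y_x$, and every component of $C_z$ meets $S_z^1\subseteq S_x^1$. ∎

**Remark 12.** Suppose that $f$ is lower-star. Replace each $Y^i_j$ by the full subcomplex on its vertices. This preserves the inclusions of Definition 9, and it preserves anchoring because no $Y_x$ gains a vertex. Filling pockets preserves fullness, since an open cell with a vertex in a pocket lies in that pocket. So the system of Proposition 10 can be taken to consist of full subcomplexes.

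### A.4 ANCHORING FOR TWO PARAMETERS

In this section $f$ is PL and $n=2$. Let $u$ be one coordinate of $f$ minus an integer, and let $v$ be the other coordinate. We index $S$ and $\mathbb T$ by $(u,v)$. All paths are edge paths.

The next lemma pushes an excursion above the level $v=c$ down to that level, at a bounded cost in $u$. It uses the interleaving in degree one. It also uses that $\{v\le c\}$ and $\{v\ge c\}$ are subcomplexes covering $X$, which is what fails on a fixed mesh.

**Lemma 13.** *Let $c\le c^*$ be integers, with $\mathbb T$ constant on $[-2,6]\times[c,c+1]$ and on $[-2,6]\times[c^*,c^*+3]$. Let $\omega$ be a path in $S(4,c^*)\cap\{v\ge c\}$ from $p$ to $q$. Suppose that $v(p)=c$, and that either $v(q)=c$ or $u(q)\le-1$. Then $p$ is joined in*
$$W=\{u\le6,\ c\le v\le c+1\}$$
*either to $q$ or to $\{u\le0\}$.*

*Proof.* By (S), there is a path $\beta_p$ in $S(5,c+1)$ from $p$ to some $p'$ with $u(p')\le-1$. If $v(q)=c$, choose $\beta_q$ and $q'$ in the same way. Otherwise let $q'=q$ and $\beta_q=0$.

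The points $p',q'\in S(-1,c^*+1)$ are joined in $S(5,c^*+1)$. By (K), there is a path $\gamma$ from $p'$ to $q'$ in $S(0,c^*+2)$. The cycle $\omega+\beta_q-\gamma-\beta_p$ lies in $S(5,c^*+2)$. By (S) it equals $\zeta+\partial\sigma$, where $\zeta$ lies in $\{u\le0\}$ and $\sigma$ lies in $\{u\le6\}$.

Split $\sigma=\sigma_++\sigma_-$, with $\sigma_+$ in $\{v\ge c\}$ and $\sigma_-$ in $\{v\le c\}$. Then
$$\omega-\partial\sigma_+=(\beta_p-\beta_q+\partial\sigma_-)+(\gamma+\zeta).$$
Delete from this chain all edges contained in $\{u\le0\}$, and call the result $\xi$. The left side shows that $\xi$ lies in $\{u\le6,\ v\ge c\}$. The right side shows that it lies in $\{v\le c+1\}$. So $\xi$ lies in $W$.

Outside $\{u\le0\}$, the chain $\partial\xi$ agrees with $q-p$. The coefficients of $\partial\xi$ sum to zero on the component of $p$ in $W$. That component therefore contains $q$ or meets $\{u\le0\}$. ∎

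We now build paths that descend in $v$. At each level the path returns to a fixed set $R$, which keeps the costs from accumulating.

**Lemma 14.** *Let $c_1<\dots<c_m$ be integers, with $\mathbb T$ constant on each box $[-2,6]\times[c_j,c_j+10]$. Let $Z_1,\dots,Z_m$ be subcomplexes such that:*

- *$\{v\le c_j\}\subseteq Z_j\subseteq\{v\le c_j+6\}$, and $Z_j\subseteq\{v<c_{j+1}\}$ for $j<m$;*
- *every vertex of $Z_j\cap\{u\le3\}$ is joined in $Z_j\cap\{u\le4\}$ to $\{v\le c_j\}$.*

*Put $Z_j^+=Z_j\cup\{v\le c_j+1\}$. Then there is a subcomplex $Y$ with $\{u\le2\}\subseteq Y\subseteq\{u\le6\}$ such that, for every $j$, each vertex of $Y\cap Z_j$ is joined in $Y\cap Z_j^+$ to $\{u\le0\}$.*

*Proof.* If $m=0$, take $Y=\{u\le2\}$. Otherwise set $Z_0=\emptyset$ and $c^*=c_m+7$. Let $R$ be the union of the components of $S(3,c^*)$ that meet $\{u\le-1\}$. By (S), $R$ contains $\{u\le2\}\cap Z_m$. The *level* of a vertex $b\in R\cap Z_m$ is the least $j$ with $b\in Z_j$.

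For each such $b$, of level $j$, we construct a path $\gamma_b$ starting at $b$ with three properties:

1. it lies in $Z_j^+\cap\{u\le6\}$;
2. it meets $Z_{j-1}$ at most in its endpoint;
3. it ends in $\{u\le0\}$ or in $R\cap Z_{j-1}$.

Take a path in $R$ from $b$ to $\{u\le-1\}$, and stop it at its first vertex in $Z_{j-1}$ if there is one. Call the result $\alpha$. Take a path $\beta$ in $Z_j\cap\{u\le4\}$ from $b$ to $\{v\le c_j\}$, stopped on first arrival. It is either constant or contained in $\{v\ge c_j\}$, so it misses $Z_{j-1}$.

Let $\omega$ be the reverse of $\beta$ followed by $\alpha$. It starts in $\{v\le c_j\}$ and lies in $S(4,c^*)$. Consider a maximal run of edges of $\omega$ that are not contained in $\{v\le c_j\}$. The run lies in $\{v\ge c_j\}$ and starts on $\{v=c_j\}$. If it does not end on $\{v=c_j\}$, then it ends at the endpoint of $\alpha$. In that case the endpoint is outside $Z_{j-1}$, so it has $u\le-1$.

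Lemma 13 therefore applies to each run. Replace the runs in order by the paths it provides, and stop if one of these ends in $\{u\le0\}$. The new pieces lie in $\{c_j\le v\le c_j+1\}$, so they lie in $Z_j^+$ and miss $Z_{j-1}$. Let $\gamma_b$ be $\beta$ followed by the modified $\omega$. It has properties 1–3.

Set $Y=\{u\le2\}\cup\bigcup_b\gamma_b$. Start from a vertex $b$ of level $j$, follow $\gamma_b$, then the path of its endpoint, and so on. The levels decrease strictly, so we reach $\{u\le0\}$ within $Y\cap Z_j^+$.

Now let $p$ be a vertex of $Y\cap Z_j$ with $u(p)>0$. It lies on some $\gamma_b$, because $\{u\le2\}\cap Z_m\subseteq R$. If $b$ has level at most $j$, follow the route from $b$, starting at $p$. Otherwise, properties 2 and 3 give $p\in R$, and we use the route from $p$ itself. ∎

**Proposition 15.** *For PL $f$, $n=2$ and $\theta=6$, some $\theta$-system is anchored at every regular point.*

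*Proof.* Regularity now means that $\mathbb T$ is constant on $[a(x)-2,\,a(x)+13]$. This covers the hypothesis on $\mathbb T$ in both applications of Lemma 14 below.

Fix $j$, and take $u=f_1-a_{1,j}$ and $v=f_2$. Use the levels $c=a_{2,l}$ and $c=a_{2,l}+3$ for all $l$ such that $(j,l)$ is regular, with $Z=\{v\le c\}$. Lemma 14 gives a set $Y^1_j$ with the following property for each such $c$.

$(*)$ *Every vertex of $Y^1_j\cap\{f_2\le c\}$ is joined in $Y^1_j\cap\{f_2\le c+1\}$ to $\{f_1\le a_{1,j}\}$.*

Next fix $l$, and take $u=f_2-a_{2,l}$ and $v=f_1$. Use the levels $a_{1,j}$ and the sets $Z=Y^1_j$ for all $j$ such that $(j,l)$ is regular. The last hypothesis of Lemma 14 is $(*)$ with $c=a_{2,l}+3$. Here $Z^+=Z$. We obtain a set $Y^2_l$ such that, for regular $x=(j,l)$, every vertex of $Y_x$ is joined in $Y_x$ to $\{f_2\le a_{2,l}\}$.

From there, $(*)$ with $c=a_{2,l}$ leads to $S_x^1$ within $Y^1_j\cap\{f_2\le a_{2,l}+1\}\subseteq Y_x$. ∎

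### A.5 PROOFS OF THE THEOREMS

**From a system to a function.** Take the system given by Proposition 10, and choose labels $\lambda_{i,j}\in(a_{i,j-1},a_{i,j}]$. For a cell $\tau$, set $g_i(\tau)=\lambda_{i,j}$, where $j$ is least with $\tau\subseteq Y^i_j$. Then $g\in\mathrm{Fil}_n(\mathcal K)$, and
$$\{g\le y\}=Y_{x(y)},\qquad x_i(y)=\max\{j:\lambda_{i,j}\le y_i\}.$$
The set is empty if some $x_i(y)$ is undefined. On the open cell $\tau$ we have $a_{i,j-1}<f_i\le a_{i,j}+\theta+1$. So $g$ differs from $f$ by at most $\Delta+w$, where $\Delta=\max_{i,j}(a_{i,j}-a_{i,j-1})$.

On a fixed complex, take $f'=g$. It is lower-star when the $Y^i_j$ are full, which Remark 12 provides for lower-star $f$.

In the PL case, let $f'$ interpolate $g$ linearly on the barycentric subdivision. The bound $\Delta+w$ holds at the barycentres, and hence everywhere. On each new simplex the vertex values form a chain, and those that are at most $y$ form an initial segment. Moving the barycentric weights linearly onto this segment does not increase $f'$. This deformation retracts $\{f'\le y\}$ onto $\{g\le y\}$, so the inclusions give $\mathbb M(f')\cong\mathbb M(g)$.

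*Proof of Theorem 1.* Take $\theta=6$, $w=16$ and $\lambda_{i,j}=a_{i,j}=16(j-1)$, and apply Propositions 15 and 10. The error is at most $32$, which is $64\delta$ before rescaling.

Let $y\in\Omega$ and $x=x(y)$. Then $a(x)\le y<a(x)+16$. The regularity boxes of the points of $x+\{0,1\}^2$ lie in $[y-18,\,y+29]$, where $\mathbb T$ is constant. So $x\in\Gamma^\circ$, and $\mathbb M(f')_y\cong\mathbb T_{a(x)}\cong\mathbb T_y$, naturally in $y$. ∎

*Proof of Theorems 2 and 3.* Let $\kappa=k$ for conclusion 1, and $\kappa=1$ for conclusion 2. Set
$$w=16\quad\text{for Theorem 2},\qquad w=\big\lceil13+n+\sqrt{n\Lambda/\kappa}\,\big\rceil\quad\text{for Theorem 3}.$$
A rescaled length $4\kappa w$ corresponds to $8\kappa w\delta$, and this is at most $\varepsilon_\kappa$. That is clear for Theorem 2. For Theorem 3, it follows from $8\kappa w\delta\le120\,n\kappa\delta+6\sqrt{n\kappa\delta}$ and $n\kappa\delta\le1$. In particular, for conclusion 2 the rescaled points of $V_i$ are more than $4w$ apart.

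Divide the nonnegative multiples $a$ of $w$ into consecutive groups of $\kappa+1$. The bands $[a-2,\,a+w-3]$ are pairwise disjoint, and the bands of one group contain at most $\kappa$ points of $V_i$. From each group choose a threshold whose band misses $V_i$, stopping at the first one that is at least $\Lambda$. Then every point of $\Gamma$ is regular, and $\Delta\le(2\kappa+1)w$.

For Theorem 2, apply Proposition 15. For Theorem 3, we have
$$\sum_i(m_i-1)\le n+\frac{n\Lambda}{\kappa w}\le w-13=\theta-3,$$
so Proposition 11 applies. In both cases, Proposition 10 then gives $f'$ with $\mathbb M(f')_y\cong\mathbb T_{a(x(y))}$ naturally in $y$. The error is at most $\Delta+w\le4\kappa w$.

Put $\phi_i(v)=\lambda_{i,j}$ for $v\in V_i\cap(a_{i,j-1},a_{i,j}]$. Then $\phi_i(v)\le y_i$ exactly when $x_i(y)$ is defined and $v\le a_{i,x_i(y)}$. So $\mathbb M(f')$ is the coarsening of $\mathbb T$ by $\phi$.

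For conclusion 2 we have $\Delta\le3w$, so each interval $(a_{i,j-1},a_{i,j}]$ contains at most one point of $V_i$. Choosing that point as the label makes $\phi$ the identity. ∎

*Proof of Corollary 4.* Work in the original units, and let $t=\sqrt\alpha$. The integrand of $E$ cannot be at least $1$ on a whole square of side $t$ in $[0,2]^2$. This has two consequences.

First, $S(t,t)$ contains a point $\rho$. Second, $S(y)\to S(y+t)$ is zero on reduced homology whenever $S(y)$ is nonempty. For $y\in[0,1]^2$ this holds because a surviving class would be present on all of $[y,y+t]$. The general case follows by truncating the coordinates of $y$ at $1$.

The augmentation $\mathbb M(f)_y\to\mathbb U_{y+t}$ and the map $\mathbb U_y\to\mathbb M(f)_{y+t}$ sending $1$ to $[\rho]$ therefore form a $t$-interleaving. Apply conclusion 2 of Theorem 2 or Theorem 3, with $k=1$. ∎

## B PROOFS OF SECTION 4

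Let $\eta(t)\in[0,1]$ be the distance from $t$ to $2\mathbb Z$. In the first two examples $f\ge0$, and $f=0$ on the bottom side of a rectangle. So $\mathbb M(f)$ is the direct sum of $\mathbb U$ and the reduced homology. It is $\delta$-interleaved with $\mathbb U$ as soon as every inclusion $S(y)\subseteq S(y+2\delta)$ with $y\ge0$ is null-homotopic.

Both examples also use the following observation. Suppose that $f'$ is connected, $\|f-f'\|_\infty\le\varepsilon$, and $f_1'(p)\le\varepsilon$. The set $\{f'\le\max(f'(p),\varepsilon)\}$, with the maximum taken coordinatewise, contains $p$ and the bottom side. Hence:

$(\dagger)$ *There is a path from $p$ to the bottom side on which $f_1'\le\varepsilon$ and $f\le f(p)+2\varepsilon$.*

*Proof of Theorem 5(1).* Put
$$r=\lfloor(n-1)/2\rfloor\ge n/4,\qquad L=2\sqrt{r\delta}\le1/2,\qquad\mu=L/(2r),$$
so that $\mu L=2\delta$. Choose an integer $h>r/L$, and let $X=[0,r]\times[-1,h]$, with coordinates $(s,t)$. Set $\pi_0=s-L\eta(t)$ and $\pi_1=s-L(1-\eta(t))$, and write $\langle\cdot\rangle$ for clamping to $[0,1]$. For $t\ge0$, define
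$$f_1=\mu s,\qquad f_{2j+e}=\langle j-\tfrac12-\pi_e\rangle\quad(1\le j\le r,\ e\in\{0,1\}).$$
If $n$ is even, set $f_n=0$. For $t\le0$, define $f_i(s,t)=\min\{f_i(s,0),\,1+t\}$.

*Interleaving.* Slide each point horizontally from $s$ to $s'=\min\{s+L,r\}$, and then vertically to the bottom side. Along this homotopy, $f_1$ exceeds its initial value by at most $\mu L=2\delta$. The other coordinates never exceed their initial values. Indeed, they are nonincreasing in $s$ and vanish at $s=r$, and $\pi_e(s+L,t')\ge s\ge\pi_e(s,t)$ for all $t,t'$. So $S(y)\subseteq S(y+2\delta)$ is null-homotopic.

*Lower bound.* Suppose that $f'$ is connected and $\|f-f'\|_\infty\le\varepsilon:=L/8$. Let $A=\{f_1'\le\varepsilon\}$. Points of $A$ with $t\ge0$ satisfy $s\le2\varepsilon/\mu=r/2$.

Let $p=(s,t)\in A$, with $t\ge1$ an integer. By $(\dagger)$, there is a point $p'=(s',t-1)\in A$ with $f(p')\le f(p)+2\varepsilon$. Choose $e$ with $\pi_e(p)=s$. Then $\pi_e(p')=s'-L$.

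Let $j$ be the largest integer with $\xi:=j-\frac12-s<1-2\varepsilon$. Then $1\le j\le r$ and $\xi\ge-2\varepsilon$. Coordinate $2j+e$ gives
$$\langle\xi+s-s'+L\rangle\le\max\{\xi,0\}+2\varepsilon<1 .$$
Hence $\xi+s-s'+L\le\xi+4\varepsilon$, that is, $s'\ge s+L/2$.

Start from $(0,h)\in A$. After $h$ steps we reach a point of $A$ with $t=0$ and $s\ge hL/2>r/2$, which is a contradiction. Finally, $L/8\ge\sqrt{n\delta}/8$. ∎

*Proof of Theorem 5(2).* Let $K\ge1$ be an integer with $2\delta K^2\le1$. Take the cubical grid with vertices $(s,t)$, where $0\le s\le K$ and $-1\le t\le2K$. Set $f(s,-1)=0$, and for $t\ge0$ set
$$f(s,t)=\Big(2\delta s,\ \tfrac1K\max\{0,\,K-1-s+\eta(t)\}\Big).$$

*Interleaving.* Let $y\ge0$, and suppose that $S(y)$ is more than the bottom row. Let $s_0$ be the last column in which $S(y)$ has a vertex with $t\ge0$, and put $s_1=\min\{s_0+1,K\}$. Then $f_2\le y_2$ on all of column $s_1$.

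The complex $S(2\delta s_1,y_2)$ lies between $S(y)$ and $S(y+2\delta)$. Each of its rows with $t\ge0$ is a nonempty interval ending in column $s_1$, so it is contractible.

*Lower bound.* Suppose that $f'$ is connected and $\varepsilon=\|f-f'\|_\infty<K\delta\le1/(2K)$. Vertices with $t\ge0$ and $f_1'\le\varepsilon$ satisfy $s\le\varepsilon/\delta<K$.

Let $p=(s,t)$ be such a vertex, with $t\ge1$. The path of $(\dagger)$ contains a vertical edge from row $t$ to row $t-1$, in some column $s'$. This edge has $f_2=(K-s')/K$, and this value is less than $f_2(p)+1/K$. So $s'\ge s+1-\eta(t)$. Also $f'_1(s',t-1)\le\varepsilon$.

Starting from $(0,2K)$, we gain a column at each even $t$ and never lose one. We reach row $0$ with $s\ge K$, which is a contradiction. Taking $K=\lfloor(2\delta)^{-1/2}\rfloor$ gives $K\delta\ge\sqrt{\delta/8}>\sqrt\delta/3$. ∎

**Thickening.** Given a filtered plane graph, form a planar surface with one disc per vertex and one band per edge. Define a PL map that is constant on each disc, equal to the value of the vertex, and rises linearly along each half-band to the value of the edge. This map has the same persistent homology as the graph.

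*Proof of Proposition 6.* Thicken the 1-skeleton of the grid above. Its degree-zero module is that of the grid, so it is $\delta$-interleaved with $\mathbb U$. In degree one, let the target be the module of the graph itself. Each coordinate takes at most $K+1$ values on the graph, so the target is finite with $K+1$ critical values.

The preceding lower bound applies with $p$ a point in the disc of $(s,t)$. The path of $(\dagger)$ traverses the whole band of some vertical edge from row $t$ to row $t-1$. It therefore passes a point where $f$ equals the value of that edge, and it reaches the disc of $(s',t-1)$. ∎

*Proof of Proposition 7.* Let $K=\lfloor1/(2\delta)\rfloor$. Put $\chi_t=(\frac12,0)$ for odd $t$, and $\chi_t=(0,\frac12)$ for even $t$. Take the tree with vertices $p_0,\dots,p_K,q_1,\dots,q_K$ and edges $p_{t-1}p_t$ and $p_tq_t$, filtered by
$$f(p_t)=(2\delta t,0,0),\qquad f(q_t)=(0,\chi_t),\qquad f(p_{t-1}p_t)=f(p_tq_t)=(2\delta t,\chi_t).$$
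Its thickening is a disc. Let $\mathbb T_y$ be the image of $\mathbb M(f)_{y-\delta e_1}\to\mathbb M(f)_{y+\delta e_1}$. The transition maps give a $\delta$-interleaving between $\mathbb T$ and $\mathbb M(f)$.

For each of the two values $\chi$, set $y^\chi=(0,\chi)+\frac14$. Mark the vertices $q_t$ with $\chi_t=\chi$, and also mark $p_0$ if $\chi_1\ne\chi$. Let $y$ be within $1/5$ of $y^\chi$. Every vertex of the tree present at $y-\delta e_1$ is joined at $y+\delta e_1$ to exactly one marked vertex, and all marked vertices are present at $y-\delta e_1$. So the marked vertices form a basis of $\mathbb T_y$, and $\mathbb T$ is constant on this cube.

Suppose that $\|f-f'\|_\infty<1/4$, and that $\mathbb M(f')_{y^\chi}\cong\mathbb T_{y^\chi}$ for both $\chi$. The set $\{f'\le y^\chi\}$ contains the marked discs, and it misses the middle of every band with $\chi_t\ne\chi$. So the marked discs lie in distinct path components. By counting dimensions, every path component contains one.

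Now suppose that $f_1'\le1/4$ at some point of the disc of $p_{t-1}$. That point lies in $\{f'\le y^{\chi_t}\}$, so it is joined within this set to a marked disc. This can only be the disc of $q_t$, and the path crosses the disc of $p_t$. Hence $f'_1\le1/4$ somewhere on the disc of $p_t$.

By induction from $p_0$, we get $f_1'\le1/4$ somewhere on the disc of $p_K$. But $f_1\ge9/10$ there, which is a contradiction. ∎
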